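# On Prokhorov Neighborhoods and the Change of Topology in the Huber-Strassen Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Buja turned the upper probabilities of contamination and total variation neighborhoods into capacities by giving the sample space a new Polish topology with the same Borel sets. We ask whether this can be done for Prokhorov neighborhoods on a separable Banach space. If the center has full support and the neighborhood contains no point mass, it can be done if and only if the space is finite-dimensional. The obstruction comes from Brouwer's fixed point theorem. In Hilbert space it disappears when the center is carried by a half-space. The conclusion of the Huber-Strassen theorem nevertheless holds for Prokhorov neighborhoods on every separable Banach space.

## 1. Introduction

A neighborhood of an idealized distribution $P$ should allow for two kinds of error: a few observations may be entirely wrong, and all of them may be slightly wrong. Prokhorov neighborhoods allow for both. Let $X$ be a real separable Banach space with closed balls $B(x,r)$, and for $\delta>0$ put
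$$A^\delta=\{x\mid B(x,\delta)\cap A\neq\emptyset\}.$$
If $A$ is a Borel set, then $A^\delta$ is analytic, hence measurable for the completion of $P$ ([8], 21.10). The Prokhorov neighborhood of $P$ is
$$\mathbf Q=\{Q\text{ probability measure}\mid Q(A)\le P(A^\delta)+\varepsilon\ \ \forall A\text{ Borel}\}.$$
More generally, we take a concave continuous $f:[0,1]\to[0,1]$ with $f(1)=1$, as in [1, 2], and consider $\mathbf Q=\{Q\mid Q\le w\}$, where
$$w(A)=f(P(A^\delta))\quad\text{if }A\neq\emptyset,\qquad w(\emptyset)=0.\tag{1}$$
The choice $f(u)=(u+\varepsilon)\wedge1$ gives Prokhorov neighborhoods, and $f(u)=u$ gives $\infty$-Wasserstein balls.

Huber and Strassen [7] construct least favorable pairs for neighborhoods bounded by 2-alternating capacities, which we call *capacities* for short. A capacity is a function $w$ on the Borel sets of a Polish space $Y$ such that

(a) $w(\emptyset)=0$ and $w(Y)=1$,

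(b) $w(A)\le w(A')$ if $A\subset A'$,

(c) $w(A_n)\uparrow w(A)$ if $A_n\uparrow A$,

(d) $w(F_n)\downarrow w(F)$ if the $F_n$ are closed and $F_n\downarrow F$,

(e) $w(A\cap A')+w(A\cup A')\le w(A)+w(A')$.

Contamination, total variation and Prokhorov neighborhoods are the standard examples ([6], Sect. 10.2). For $\varepsilon>0$, all three satisfy (d) only if the space is compact. Buja [2] freed the first two from this restriction by noting that the topology is at our disposal. Call a topology *admissible* if it is Polish and has the given Borel sets, and call $w$ a *potential capacity* if it is a capacity for some admissible topology. Kuratowski's isomorphism theorem supplies compact admissible topologies. Any one of them works for Buja's pseudo-capacities, which include the set functions $f(P(A))$.

Our question is whether the third example can be treated in the same way: *is (1) a potential capacity?* The new topology need not be related to the norm or to the linear structure, so there is a great deal of room. We show that if $P$ has full support and $\mathbf Q$ contains no point mass, the answer is yes exactly when $\dim X<\infty$ (Theorem 2). In Hilbert space, on the other hand, the answer is yes whenever $P$ is carried by a half-space (Proposition 3). The negative answer limits the method but not the result: any two neighborhoods of type (1) have a least favorable pair (Theorem 3).

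The negative answer rests on a geometric fact which appears to be new. An infinite-dimensional separable normed space has no completely metrizable topology in which all closed unit balls are compact (Theorem 1). This should be compared with Banach's Problem 1 in the Scottish Book. Pytkeev [12] proved that every separable absolute Borel space which is not $\sigma$-compact has a weaker compact metrizable topology, and this applies to every infinite-dimensional $X$. By Theorem 1, no such topology keeps all unit balls closed. The weakest topology which keeps all balls closed was studied by Godefroy and Kalton [5].

On the statistical side, the closest work we know is that of Pydi and Jog [11]. They treat $\infty$-Wasserstein balls by capacities on $\mathbb R^d$, and for a fixed prior they obtain a saddle point on Polish spaces with midpoints. Theorem 3 allows gross errors as well, and gives one pair for all priors. For arbitrary hypotheses, Larsson, Ramdas and Ruf [10] obtain a closest pair in total variation, which in general is only finitely additive.

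## 2. The Main Argument

In this section $\tau$ is a topology on the *set* $X$. Neither translations nor linear functionals are assumed to be $\tau$-continuous.

**Theorem 1.** *Let $X$ be an infinite-dimensional separable normed space, and let $R>0$. There is no completely metrizable topology on $X$ in which all the balls $B(x,R)$, $x\in X$, are compact.*

We shall find a minimal closed set in which every bounded finite-dimensional continuous map has an approximate fixed point. Baire's theorem gives a small open piece of this set, and one spare dimension lets us remove all approximate fixed points from that piece. The last step adapts the familiar contraction of a sphere inside a sphere of higher dimension. Brouwer's theorem was used in a related spirit by Corson [4], to exclude locally finite coverings by bounded convex sets.

*Proof.* Suppose $\tau$ is such a topology. After rescaling the norm, $R=3$. For $0<r\le3$ we have
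$$B(x,r)=\bigcap\{B(y,3)\mid \|y-x\|\le3-r\},$$
so all balls of radius at most 3 are $\tau$-compact.

It follows that norm convergence implies $\tau$-convergence. Indeed, if $\|x_n-x\|\to0$, the sequence is eventually in each of the $\tau$-compact sets $B(x,r)$, $0<r\le 3$, and its only possible $\tau$-cluster point is $x$.

*Approximate fixed points.* Let $\Phi$ be the set of continuous maps $\varphi:(X,\tau)\to(X,\|\cdot\|)$ whose range is a bounded subset of a finite-dimensional subspace. For $\varphi\in\Phi$ put
$$N(\varphi)=\{z\mid\|\varphi(z)-z\|\le2\}.$$
This set is non-empty. For $\varphi$ is norm continuous by the preceding remark, and it maps a closed ball of a finite-dimensional subspace into itself, so it has a fixed point by Brouwer's theorem.

The set $N(\varphi)$ is also $\tau$-compact. Given $z_n\in N(\varphi)$, pass to a subsequence along which $\varphi(z_n)$ converges in norm to some $y$. For every $r\in(2,3]$, the $z_n$ are eventually in $B(y,r)$. Hence a further subsequence $\tau$-converges to a point $z\in B(y,2)$. By continuity $\varphi(z)=y$, so $z\in N(\varphi)$.

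*A minimal set.* Call a $\tau$-closed set *large* if it meets $N(\varphi)$ for every $\varphi\in\Phi$. The set $X$ is large. By compactness of the $N(\varphi)$, the intersection of a chain of large sets is large. Zorn's lemma gives a minimal large set $F$, which is non-empty because $\Phi$ contains the constant maps.

Countably many balls of radius 1 cover $F$, and they are $\tau$-closed. By Baire's theorem in $(F,\tau)$, there are a $\tau$-open set $W$ and a point $x_0$ with
$$\emptyset\neq F\cap W\subset B(x_0,1).$$
By minimality $F\setminus W$ is not large. So there is $\varphi\in\Phi$ such that $K=N(\varphi)\cap F$ is contained in $W$.

*Removing $K$.* Let $E$ be a finite-dimensional subspace containing $x_0$ and the range of $\varphi$. Since $E\neq X$ and $E$ is finite-dimensional, there is a unit vector $e$ at distance exactly 1 from $E$. For $a\in E$ and real $c$ we have $\|a+ce\|\ge|c|$, and therefore $\|a\|\le\|a+ce\|+|c|\le2\|a+ce\|$. Thus
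$$\|a+ce\|\ge\max(|c|,\|a\|/2).\tag{2}$$
Choose a $\tau$-continuous $u:X\to[0,2]$ with $u=0$ off $W$ and $u=2$ on $K$. Put $\alpha=u\wedge1$ and $\beta=u-\alpha$, and define $\psi\in\Phi$ by
$$\psi(z)=x_0+(1+5\alpha(z))\,(\varphi(z)-x_0)+4\beta(z)\,e.$$
We claim that $\|\psi(z)-z\|>2$ for all $z\in F$.

If $u(z)=0$, this holds because $\psi(z)=\varphi(z)$ and $z\notin K$. Otherwise $z\in F\cap W$. Write $a=\varphi(z)-x_0$ and $b=z-x_0$, so that $\|b\|\le1$. If $u(z)<2$, then $z\notin K$, so $\|a-b\|>2$ and $\|a\|>1$. There are three cases.

- $0<u(z)\le1$. Here $\psi(z)-z=\lambda a-b$ with $\lambda\ge1$. The convex function $\lambda\mapsto\|\lambda a-b\|$ is at most 1 at $\lambda=0$ and exceeds 2 at $\lambda=1$. Hence it exceeds 2 for all $\lambda\ge1$.
- $1<u(z)<2$. By (2), $\|\psi(z)-z\|\ge\|6a+4\beta(z)e\|-1\ge3\|a\|-1>2$.
- $u(z)=2$. By (2), $\|\psi(z)-z\|\ge\|6a+4e\|-1\ge3$.

So $F$ misses $N(\psi)$, although $F$ is large. This is a contradiction. □

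Completeness cannot be omitted: coordinatewise convergence on $\ell^2$ is metrizable and makes all balls compact.

## 3. The Application to Prokhorov Neighborhoods

We now relate (d) to the compactness of balls. The assumptions on $f$ imply that $f$ is non-decreasing, that $f(u)\ge u$, and that
$$f(u)<f(u')\qquad\text{whenever }u<u'\text{ and }f(u)<1.\tag{3}$$
The first proposition is standard. It combines Choquet's hitting functionals [3] with the concavity argument of [2], Sect. 3, and we state it in a form which also serves Sect. 4.

**Proposition 1.** *Let $\Omega$ and $Y$ be Polish, let $P$ be a probability measure on $\Omega$, and let $\Gamma\subset\Omega\times Y$ be a Borel set with non-empty sections $\Gamma_x$, $x\in\Omega$. Put $A^-=\{x\mid\Gamma_x\cap A\neq\emptyset\}$ and*
$$v(A)=f(P(A^-))\quad\text{if }A\neq\emptyset,\qquad v(\emptyset)=0.$$
*Then $v$ satisfies* (a), (b), (c) *and* (e). *If $Y$ and $P$-almost all $\Gamma_x$ are compact, then $v$ is a capacity.*

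*Proof.* The sets $A^-$ are analytic, and $A\mapsto A^-$ preserves unions. This gives (a), (b) and (c).

For (e) we may assume that $A$ and $A'$ are non-empty. Let $p$, $p'$ and $q$ be the probabilities of $A^-$, $(A')^-$ and their union. Then $v(A\cup A')=f(q)$ and $v(A\cap A')\le f(p+p'-q)$. Since $q\ge\max(p,p')$, concavity gives $f(q)+f(p+p'-q)\le f(p)+f(p')$.

For (d) we may assume that all $F_n$ are non-empty, and then $F\neq\emptyset$ by compactness. A compact $\Gamma_x$ which meets every $F_n$ meets $F$. Hence $P(F_n^-)\downarrow P(F^-)$, and (d) follows from the continuity of $f$. □

Taking $\Gamma_x=B(x,\delta)$, we see that only (d) is in question for the set function (1). The next proposition is a near converse.

**Proposition 2.** *Let $w$ be given by* (1), *where $P$ has support $X$ and $w(\{y\})<1$ for all $y$. If $w$ satisfies* (d) *for an admissible topology $\tau$, then every ball $B(x,r)$ with $r<\delta$ is $\tau$-compact.*

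*Proof.* Let $y_n\in B(x,r)$, and let $U$ be the open ball of radius $\delta-r$ about $x$. Then $P(U)>0$, and $U\subset B(y_n,\delta)$ for all $n$.

If the sequence had no $\tau$-cluster point, the sets $\{y_k\mid k\ge n\}$ would be $\tau$-closed and would decrease to $\emptyset$. Their $w$-values are at least $f(P(U))>0$, which contradicts (d). After passing to a subsequence we may therefore assume that $y_n\to y$ in $\tau$.

The $\tau$-closed sets $F_n=\{y\}\cup\{y_k\mid k\ge n\}$ decrease to $\{y\}$. By (d),
$$1>f(P(B(y,\delta)))=\lim w(F_n)\ge f(P(B(y,\delta)\cup U)).$$
By (3), the norm open set $U\setminus B(y,\delta)$ has probability zero, so it is empty. The inclusion $U\subset B(y,\delta)$ gives $\|y-x\|\le r$. □

The condition $w(\{y\})<1$ says that the point mass at $y$ is not in $\mathbf Q$. Some such condition is needed, since $f\equiv1$ gives a pseudo-capacity.

In the positive direction we use the following device. *A locally compact Polish topology on a non-empty set can be weakened to a compact metrizable one with the same Borel sets.* To do so, form the one-point compactification and identify the added point with any one of the old points. Compact sets remain compact. The Borel sets are unchanged, because a continuous bijection between Polish spaces is a Borel isomorphism ([8], 15.2).

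**Theorem 2.** *Let $X$ be a separable Banach space.*

(i) *If $\dim X<\infty$, there is one compact admissible topology for which all the set functions* (1) *are capacities.*

(ii) *If $\dim X=\infty$, if $P$ has support $X$, and if $\mathbf Q$ contains no point mass, then* (1) *is not a capacity for any admissible topology.*

*Proof.* For (i), weaken the norm topology as just described and apply Proposition 1. For (ii), combine Proposition 2 with Theorem 1, taking $R=\delta/2$. □

Part (ii) covers, for example, all sufficiently small Prokhorov neighborhoods of Wiener measure on the space of continuous functions on $[0,1]$ which vanish at 0.

The theorem is really a statement about $\mathbf Q$, because $w$ is its upper probability. To see this, fix a Borel set $A\neq\emptyset$ and put $p=P(A^\delta)$ and $g=f-f(0)$. Let $\mu$ have $P$-density $g(p)/p$ on $A^\delta$ and $(g(1)-g(p))/(1-p)$ elsewhere, ignoring either set if it is null. Concavity gives $\mu\le g\circ P$. Move the mass of $\mu$ on $A^\delta$ into $A$ by a universally measurable map of displacement at most $\delta$ ([8], 18.1), and add mass $f(0)$ at a point of $A$. The result is a $Q\in\mathbf Q$ with $Q(A)=w(A)$. Now the upper probability of a weakly compact set satisfies (d) ([7], Sect. 2). Hence *in case* (ii) *no admissible topology makes $\mathbf Q$ weakly compact.*

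One might suspect that the failure is due merely to the support being unbounded and infinite-dimensional. The next result shows that it is not.

**Proposition 3.** *Let $X$ be a separable Hilbert space, and let $P$ be carried by a closed half-space. Then* (1) *is a capacity for some compact admissible topology.*

*Proof.* After a translation, there is a unit vector $e$ such that $B(x,\delta)$ lies in $H=\{z\mid\langle z,e\rangle\ge0\}$ for $P$-almost all $x$. Write $z=ae+z'$ with $z'\perp e$. The map
$$h(z)=\Bigl(a+\frac{\|z'\|^2}{2\delta},\ z'\Bigr)$$
is a bijection of $H$ onto
$$T=\{(b,z')\in\mathbb R\times e^\perp\mid\|z'\|^2\le2\delta b\}.$$
Give $e^\perp$ its weak topology. The sets $T\cap\{b\le n\}$ are compact and metrizable, and their interiors in $T$ cover $T$. So $T$ is locally compact and Polish. (Up to scaling, it is the space of types of $e^\perp$ in the sense of Krivine and Maurey [9].) Transport this topology to $H$ by $h$. The Borel sets are unchanged, since $h$ is continuous for the norm.

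We claim that every ball $B(x,\delta)\subset H$ is compact in the new topology. Its image lies in some $T\cap\{b\le n\}$, so it suffices to show that it is closed. Let $z_n=a_ne+z_n'\in B(x,\delta)$ and $h(z_n)\to h(z)$, where $z=ae+z'$. Then $z_n'\to z'$ weakly. Along a subsequence, $\|z_n'-z'\|$ tends to some $s$. Hence
$$\|z_n'\|^2\to\|z'\|^2+s^2\qquad\text{and}\qquad a_n\to a-\frac{s^2}{2\delta}.$$
With $y=z-\frac{s^2}{2\delta}e$, it follows that
$$\|y-x\|^2+s^2=\lim\|z_n-x\|^2\le\delta^2.$$
Therefore
$$\|z-x\|\le\sqrt{\delta^2-s^2}+\frac{s^2}{2\delta}\le\delta,$$
which proves the claim.

Now weaken the topology of $H$ to a compact one. Give $X\setminus H$ any compact admissible topology, as in [2], and take the topological sum of the two parts. Proposition 1 applies. □

A proper closed convex set lies in a half-space, so we obtain a complete answer for convex supports.

**Corollary.** *Let $X$ be an infinite-dimensional separable Hilbert space. Suppose that $P$ has convex support and that $\mathbf Q$ contains no point mass. Then* (1) *is a potential capacity if and only if the support of $P$ is not all of $X$. For Gaussian $P$, this means that the covariance operator has a non-trivial kernel.*

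Thus a model excluded by Theorem 2 on $\ell^2$ becomes a potential capacity if we add one coordinate which is constant under $P$, and take the neighborhood in the larger Hilbert space.

## 4. The Existence of Least Favorable Pairs

Call probability measures $Q_0\le w_0$ and $Q_1\le w_1$ a *least favorable pair* if there is a Borel version $\pi$ of the likelihood ratio $dQ_1/dQ_0$, with values in $[0,\infty]$, such that
$$Q_0(\pi>t)=w_0(\pi>t),\qquad Q_1(\pi\le t)=w_1(\pi\le t)\qquad(0<t<\infty).\tag{4}$$
The Huber-Strassen theorem ([7], Theorem 4.1) states that any two capacities on a Polish space have such a pair. By the Neyman-Pearson lemma, $\pi$ is a version of the likelihood ratio if and only if, for every $t>0$, the set $A=\{\pi>t\}$ minimizes $tQ_0(A)+Q_1(A^c)$.

A compact admissible topology amounts to a Borel bijection from a compact metric space onto $X$. We get around Theorem 2 by using a Borel map which need not be bijective. It sends a pair of nearby points to a point between them, a device taken from the work on adversarial risk [11].

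**Theorem 3.** *On a separable Banach space, let $w_0$ and $w_1$ be of the form* (1), *with arbitrary data $(P_0,\delta_0,f_0)$ and $(P_1,\delta_1,f_1)$. Then $w_0$ and $w_1$ have a least favorable pair.*

*Proof.* Choose countably many disjoint norm compact sets whose union $S$ carries $P_0+P_1$. Give $S$ the topology of their disjoint sum, and let $S^*=S\cup\{*\}$ be its one-point compactification. We regard the $P_j$ as measures on $S^*$. The set
$$Y=\{(x_0,x_1)\in S^*\times S^*\mid x_0=*,\text{ or }x_1=*,\text{ or }\|x_0-x_1\|\le\delta_0+\delta_1\}$$
is compact and metrizable, since its complement is an open subset of $S\times S$. The projections $p_j:Y\to S^*$ have non-empty compact fibers. By Proposition 1,
$$v_j(C)=f_j(P_j(p_jC))\quad\text{if }C\neq\emptyset,\qquad v_j(\emptyset)=0,$$
are capacities on $Y$. Let $(M_0,M_1)$ be a least favorable pair for them, with likelihood ratio $\lambda$ satisfying (4).

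Define a Borel map $m:Y\to X$ as follows. If neither coordinate is $*$, put
$$m(x_0,x_1)=\frac{\delta_1x_0+\delta_0x_1}{\delta_0+\delta_1}.$$
If exactly one coordinate is $*$, let $m$ be the other coordinate, and put $m(*,*)=0$. Then $\|m(x_0,x_1)-x_j\|\le\delta_j$ whenever $x_j\neq*$. Hence $S\cap p_j(m^{-1}A)\subset A^{\delta_j}$, and the image $Q_j$ of $M_j$ under $m$ satisfies
$$Q_j(A)\le v_j(m^{-1}A)\le w_j(A).$$

It remains to carry the tests from $Y$ to $X$. For rational $s>0$ let $C_s=\{\lambda>s\}$ and $G_s=S\setminus p_1(Y\setminus C_s)$. Thus $G_s$ consists of those points of $S$ whose whole $p_1$-fiber lies in $C_s$. It is universally measurable and decreases with $s$. Choose a $\sigma$-compact $L_s\subset G_s$ with $P_1(L_s)=P_1(G_s)$. Replacing $L_s$ by the union of the $L_r$ over rational $r\ge s$, we may assume that $L_s$ decreases with $s$. Put
$$A_s=X\quad\text{if }C_s=Y,\qquad A_s=L_s^{\delta_1}\quad\text{otherwise}.$$
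These are decreasing $F_\sigma$ sets. We claim that
$$w_0(A_s)\le v_0(C_s),\qquad w_1(X\setminus A_s)\le v_1(Y\setminus C_s).\tag{5}$$

This is clear if $C_s=Y$, so suppose that $C_s\neq Y$. The set $(X\setminus A_s)^{\delta_1}$ misses $L_s$. Its $P_1$-probability is therefore at most $1-P_1(G_s)=P_1(p_1(Y\setminus C_s))$, which gives the second inequality. For the first we may assume $A_s\neq\emptyset$, and then $C_s\neq\emptyset$. Each $x_0\in S\cap A_s^{\delta_0}$ is within $\delta_0+\delta_1$ of some $x_1\in L_s$. The pair $(x_0,x_1)$ lies in the $p_1$-fiber of $x_1$, hence in $C_s$. So $x_0\in p_0C_s$, and (5) is proved.

Define $\pi(x)=\sup\{s\mid x\in A_s\}$, with $\sup\emptyset=0$. Then $\{\pi>t\}=\bigcup_{s>t}A_s$ for every $t>0$. Let $s\downarrow t$ in (5), using (c) for $w_0$, (b) for $w_1$, and (4) on $Y$. This gives
$$w_0(\pi>t)\le M_0(\lambda>t),\qquad w_1(\pi\le t)\le M_1(\lambda\le t).$$
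For every Borel set $A\subset X$ we conclude that
$$\begin{aligned}
tQ_0(\pi>t)+Q_1(\pi\le t)&\le tw_0(\pi>t)+w_1(\pi\le t)\\
&\le tM_0(\lambda>t)+M_1(\lambda\le t)\\
&\le tQ_0(A)+Q_1(A^c).
\end{aligned}$$
The last step is the Neyman-Pearson lemma on $Y$, applied to the competing set $m^{-1}A$. Hence $\pi$ is a version of $dQ_1/dQ_0$. For $A=\{\pi>t\}$ equality holds throughout, and since $Q_j\le w_j$, this gives (4). □

At the end of [2], Buja discusses whether results of the Huber-Strassen type depend on topology. Our proof of Theorem 3 still uses a compact space, but it is an auxiliary one, built from the two hypotheses together. Under the assumptions of Theorem 2(ii), no admissible topology on the sample space itself can take its place. We do not know how to characterize the centers $P$ for which (1) is a potential capacity when the support is arbitrary, even in Hilbert space.
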